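# A short proof of the fluctuation limit for an SDE model of grid cells, with a corrected uniqueness statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Clini describes the fluctuations of a network of reflected SDEs with $N$ columns of $M$ neurons, in the regime $\sqrt M N^{-\alpha/d}\to0$, by a Langevin SPDE. We give a shorter proof of the convergence and of the limit equation under the same hypotheses: smooth Lipschitz coefficients, $\alpha$-Hölder initial data with enough moments, and noise with a fixed correlation length. The proof shows that the fluctuations are asymptotically a fixed Lipschitz function of a normalised sum of i.i.d. variables. The uniqueness clause of the theorem is false in the generality stated, and with degenerate noise the limit can be non-Gaussian. When the diffusion coefficient is bounded away from zero, we prove that the limit is Gaussian and is the only solution of finite energy.

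## 1. Introduction

Grid cells are neurons whose firing fields cover an animal's surroundings with a regular lattice [8]. Carrillo, Clini and Solem [3] study the following noisy network of such cells. Divide $Q=[0,1]^d$ into $N$ equal cubes with centres $x_i$, and place $M$ neurons at each centre. Their activities take values in $D=[0,\infty)^n$ and solve

$$du_{ik}=b(x_i,t,u_{ik},f^{MN}_t)\,dt+\sigma(x_i,t,u_{ik},f^{MN}_t)\,dW_k(x_i,t)+d\ell_{ik},\qquad f^{MN}_t=\frac1{MN}\sum_{i,k}\delta_{x_i,u_{ik}(t)},\tag{1.1}$$

with $u_{ik}(0)=u_k(x_i,0)$. The product $\sigma\,dW$ is taken componentwise. Each component $\ell^\beta_{ik}$ is continuous and nondecreasing, and grows only when $u_{ik}^\beta=0$.

The mean field limit found in [3] is the family of reflected equations

$$d\bar u_k(x,t)=b(x,t,\bar u_k,f_t)\,dt+\sigma(x,t,\bar u_k,f_t)\,dW_k(x,t)+d\bar\ell_k,\qquad \bar u_k(x,0)=u_k(x,0),\tag{1.2}$$

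where $f_t(x,du)$ is the law of $\bar u_k(x,t)$ and $f_t=f_t(x,du)\,dx$.

Clini [5, Theorem 3.12] considers the fluctuations $\eta^{MN}=\sqrt M(f^{MN}-f)$. His theorem states that they converge in law to the unique weak solution of

$$\eta_t=\eta_0+\int_0^t\mathscr L_r^*\eta_r\,dr+G_t,\tag{1.3}$$

where $\mathscr L$ is the linearised generator and $(\eta_0,G)$ is centred Gaussian. We prove the following.

**Theorem** (Theorem 3.5 below). *Assume the hypotheses of [5], recalled in Section 2, and let $M,N\to\infty$ with $\sqrt MN^{-\alpha/d}\to0$.*

1. *The fluctuations converge in law in the path space of [5]. The limit is the unique solution $\eta$ of a Volterra equation $\eta=\xi+\mathcal R\eta$, with $\xi$ Gaussian and $\mathcal R$ deterministic.*
2. *The limit is a weak solution of (1.3), and it has finite energy in the sense of Definition 3.3.*
3. *If in addition every component of $\sigma(x,t,u,f_t)$ is bounded away from zero, then $\eta$ is Gaussian and is the unique weak solution of finite energy.*

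**Remark 1.1.** Parts 1 and 2 give the convergence and the limit equation of [5] with no added assumption. Part 3 is narrower than the uniqueness clause of [5], which is referred there to the general theory of linear SPDEs. That clause cannot be proved as stated. Proposition 3.6 gives an admissible model whose limit has nonzero mean, whereas uniqueness in law for a linear equation with symmetric data would make the limit symmetric. The same proposition shows that neither restriction in part 3 can simply be dropped.

***Overview of the methods.***

The proof in [5] follows the Hilbert space method of Fernandez and Méléard [7]. It needs rates for the propagation of chaos, Wasserstein convergence of one- and two-point empirical measures, and separate limit theorems for the martingale and the initial data. It concludes by tightness in nested Sobolev spaces and uniqueness for (1.3). Our proof of parts 1 and 2 uses none of these steps.

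We replace the measure argument in (1.2) by $f+\lambda h$, for a prescribed path $h$, and let $\mathcal Rh$ be the right derivative of the resulting law at $\lambda=0$. It exists because reflection in the orthant is a convex function of the path. Let $\xi^M$ be the fluctuation of the independent fields $\bar u_k$. If $h\approx\xi^M+\mathcal Rh$, then particles driven by $f+h/\sqrt M$ have empirical fluctuation close to $h$. They therefore almost solve (1.1), and Grönwall's lemma shows that they are close to the true particles. We choose $h$ with finitely many possible paths, so the ordinary law of large numbers is enough to justify this.

The comparison of particles is Sznitman's coupling, carried to the next order. His paper [15] also treats fluctuations of reflected systems, by a change of measure. Obtaining fluctuations by differentiating a solution map goes back to Braun and Hepp [2] and Tanaka [16]; see [6] for additive noise. Directional derivatives are used in the same way in the delta method of statistics [14]. Recent related uses of linear response are [1], which has a law of large numbers for particle responses on the torus, and [4], which uses Volterra operators. Other routes to fluctuations without reflection are given in [9, 13].

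Directional derivatives of the reflection map are due to Mandelbaum and Massey [12]. The first step in our proof of Proposition 3.2 is a version, for the orthant, of a result of Lipshutz and Ramanan [11, Proposition 6.5]. Part 3 is proved by the classical duality method, with Friedrichs' commutator argument and a Schauder estimate from [10].

***Structure of the work.***

Section 2 fixes the hypotheses and states the elementary SDE estimates. Section 3 constructs the limit and states the results. All proofs are in Section 4.

## 2. Preliminaries and auxiliary results

### 2.1. Hypotheses and notation

Fix $T>0$, $\alpha\in(0,1]$ and exponents

$$e>\alpha+\tfrac d2,\qquad \kappa>1+\tfrac n2\ \text{ an integer},\qquad\theta>1+\tfrac n2,\qquad p=4\theta+4 .$$

The choice made in [5] is $(e,\kappa,\theta)=(e_\alpha^+,\kappa_2,\theta_2)$, with $\kappa_2>3+n/2$. Constants $C$ never depend on $M$ or $N$. The symbols $\nabla$ and $\partial_\beta$ refer to the variable $u$. For a path $y$ we write $|y|_t=\sup_{s\le t}|y_s|$.

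**Coefficients.** The $\mathbb R^{2n}$-valued function $c=(b,\sigma)$ has the form

$$c(x,t,u,\mu)=c_0(x,t,u)+\phi\Big(\int c_1(x,y,t,u,v)\,\mu(dy,dv)\Big).$$

Here $\phi$ acts componentwise and has bounded derivatives of every positive order. The functions $c_0,c_1$ are measurable, bounded on $\{u=v=0\}$, and smooth in $(x,y,u,v)\in Q^2\times\mathbb R^{2n}$. Each of their derivatives of positive order in these variables is bounded.

In [5], the functions $c_0,c_1$ and their derivatives in $(x,y)$ are assumed Hölder in $(x,y)$, uniformly in the other variables. They therefore have bounded oscillation in $(x,y)$, and the mean value theorem gives the bounds just stated.

**Spaces.** Let $H^{\kappa,\theta}$ be the Sobolev space of order $\kappa$ on $D$ for the measure $(1+|u|)^{-2\theta}du$. Call $\psi$ *no-flux* if $\partial_\beta\psi=0$ on $\{u^\beta=0\}$ for every $\beta$. Set

$$V=H^e(Q;H^{\kappa,\theta}),\qquad V_0=\{\psi\in V\text{ no-flux}\},\qquad \mathcal D=\{\psi\in H^e(Q;H^{\kappa+2,\theta-2})\text{ no-flux}\}.$$

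We write $\|\cdot\|$ for the norm of $V^*$ and $\|\cdot\|_\infty$ for its supremum over $[0,T]$. Apply the Sobolev embedding on $Q$ and on unit cubes of $D$. It shows that $u\mapsto\delta_{x,u}\in V^*$ is continuously differentiable, and that

$$\|\delta_{x,u}\|+\|\nabla\delta_{x,u}\|\le C(1+|u|)^\theta,\qquad \|\delta_{x,u}-\delta_{y,v}\|\le C(1+|u|+|v|)^\theta\big(|x-y|^\alpha+|u-v|\big).\tag{2.1}$$

The path space of [5] is $C([0,T];V_0^*)$. The generator does not preserve the no-flux condition, so (1.3) only makes sense if $\eta_r$ also acts on other test functions. We therefore use the space $\mathbb B$ of measurable $V^*$-valued paths that are continuous in $V_0^*$ and have finite norm

$$\|\zeta\|_{\mathbb B}=\|\zeta\|_{L^2(0,T;V^*)}+\sup_{t\le T}\|\zeta_t\|_{V_0^*}.$$

After identifying paths at distance zero, $\mathbb B$ is a closed subspace of $L^2(0,T;V^*)\times C([0,T];V_0^*)$, hence a separable Banach space. The space $\mathcal C=C([0,T];V^*)$ embeds continuously in it.

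**Perturbed coefficients.** Put

$$K_{x,t,u}(y,v)=c_1(x,y,t,u,v)-c_1(x,0,t,u,0),\qquad |\zeta|_K=\sup_{x,t,u}|\langle\zeta,K_{x,t,u}\rangle| .$$

We have $|K_{x,t,u}(y,v)|\le C(1+|v|)$, and the derivatives of $K$ are bounded. Since $\theta>1+n/2$, the map $(x,u)\mapsto K_{x,t,u}\in V^{2n}$ is bounded and Lipschitz, uniformly in $t$. In particular

$$|\zeta|_K\le C\|\zeta\|,\qquad |\delta_{x,u}-\delta_{x,v}|_K\le C|u-v| .\tag{2.2}$$

For a $V^*$-valued path $h$, define $c^h=(b^h,\sigma^h)$ by

$$c^h(x,t,u)=c_0(x,t,u)+\phi\big(\langle f_t,c_1(x,\cdot,t,u,\cdot)\rangle+\langle h_t,K_{x,t,u}\rangle\big).$$

The choice $h=0$ gives the coefficients $\bar c=(\bar b,\bar\sigma)$ of (1.2). The choice $h=f^{MN}-f$ gives those of (1.1), because this $h$ has total mass zero. If $\|h\|_\infty\le1$, then $c^h$ is Lipschitz in $(x,u)$ and has linear growth, with constants independent of $h$.

Finally, define $J=(J^b,J^\sigma)$ componentwise by $J_{x,t,u}=\phi'(\langle f_t,c_1(x,\cdot,t,u,\cdot)\rangle)K_{x,t,u}$. For all $h,h'$,

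$$|c^h-c^{h'}|\le C|h_t-h'_t|_K,\qquad |c^h-\bar c-\langle h_t,J\rangle|\le C\|h_t\|^2 .\tag{2.3}$$

### 2.2. Setting and auxiliary results

**Setting 2.1.** The filtration $(\mathcal F_t)$ satisfies the usual conditions, and the pairs $(u_k(\cdot,0),W_k)$, $k\ge1$, are i.i.d. The initial data are $D$-valued and $\mathcal F_0$-measurable, with

$$u_k(\cdot,0)\in C^\alpha(Q;L^4(\Omega)),\qquad\sup_x\mathbb E|u_k(x,0)|^p<\infty .$$

Each $W_k(x,\cdot)$ is an $n$-dimensional $(\mathcal F_t)$-Brownian motion, and

$$d\langle W_k^\beta(x),W_k^\gamma(y)\rangle=\delta_{\beta\gamma}R^\epsilon(x-y)\,dt,\qquad 1-R^\epsilon(x)\le C|x|^2 .$$

The mollified white noise of [5] has these properties for each fixed $\epsilon>0$. The initial data of [5] have moments of order at least $4\theta+8$. Equations (1.1) and (1.2) have pathwise unique strong solutions, with second moments bounded uniformly in $x$ and $t\le T$ [3, Theorems 2.3 and 2.4]. We take nothing else from [3] or [5].

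Reflection in $D$ is given by Skorokhod's formula

$$(\Gamma y)^\beta_t=y^\beta_t+\max_{s\le t}(y_s^\beta)^- .$$

Each $(\Gamma y)_t^\beta$ is a convex function of $y$, and $|\Gamma y-\Gamma y'|_t\le C|y-y'|_t$. For a progressively measurable $V^*$-valued process $h$, consider the equation

$$X=\Gamma Y,\qquad Y_t=u_k(x,0)+\int_0^tb^h(x,r,X_r)\,dr+\int_0^t\sigma^h(x,r,X_r)\,dW_k(x,r).\tag{2.4}$$

If $\|h\|_\infty\le1$, Picard iteration gives a unique solution $X^h_k(x)=\Gamma Y_k^h(x)$. Note that $X_k^0=\bar u_k$.

**Lemma 2.2.** *Uniformly over such $h$ with $\|h\|_\infty\le1$,*

$$\mathbb E|X^h_k(x)|_T^p\le C,\quad \mathbb E|X^h_k(x)_t-X^h_k(x)_s|^p\le C|t-s|^{p/2},\quad\mathbb E|X^h_k(x)-X^h_k(y)|_T^4\le C|x-y|^{4\alpha}.\tag{2.5}$$

*Also $\mathbb E|u_{ik}|_T^p\le C$. If $X'$ solves (2.4) for any progressive $h'$ with bounded paths, then*

$$\mathbb E|X'-X_k^h(x)|_t^q\le C\int_0^t\mathbb E|h'_r-h_r|_K^q\,dr\qquad(2\le q\le p),\tag{2.6}$$

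*and $X'=X_k^h(x)$ almost surely on the event $\{h'=h\}$.*

By (2.1), (2.5) and the Cauchy–Schwarz inequality, $x\mapsto\delta_{x,X_k^h(x)}$ is $\alpha$-Hölder with values in $L^2(\Omega;\mathcal C)$. Its integral and its Riemann sums therefore satisfy

$$\mu_k^h:=\int_Q\delta_{x,X_k^h(x)}\,dx,\qquad\Big\|\frac1N\sum_i\delta_{x_i,X^h_k(x_i)}-\mu_k^h\Big\|_{L^2(\Omega;\mathcal C)}\le CN^{-\alpha/d}.\tag{2.7}$$

This estimate is the only source of the condition relating $M$ and $N$.

## 3. The central limit theorem

We begin with the independent fields. The variables $\mu_k^0$ are i.i.d. with mean $f$. Set

$$\xi^M=\frac1{\sqrt M}\sum_{k=1}^M(\mu^0_k-f).$$

**Proposition 3.1.** *We have $\sup_M\mathbb E\|\xi^M\|_\infty^4<\infty$. Moreover, $\xi^M$ converges in law in $\mathcal C$ to a centred Gaussian variable $\xi$ with the covariance of $\mu_1^0$.*

Next we differentiate with respect to $h$. Write $\mathscr L_t=L_t+\mathcal K_t$, where

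$$L_t\psi=\sum_\beta\Big(\bar b^\beta\partial_\beta\psi+\tfrac12(\bar\sigma^\beta)^2\partial_\beta^2\psi\Big),\qquad \mathcal K_t\psi=\sum_\beta\int\Big(\partial_\beta\psi\,J^{b,\beta}_{x,t,u}+\bar\sigma^\beta\partial^2_\beta\psi\,J^{\sigma,\beta}_{x,t,u}\Big)f_t(dx,du).$$

Both operators are bounded from $\mathcal D$ to $V$, uniformly in $t$. Indeed, $L_t$ costs two derivatives and two powers of $|u|$, and $J$ is bounded in $V^{2n}$.

This is the operator $\mathscr L_t(f,f)$ of [5], up to two details. We have restored Itô's factor $\frac12$, which appears in the Fokker–Planck equation of [5] but not in the generator displayed there. We also use $K$ in place of $c_1$. This changes $\mathscr L_t\psi$ by a constant, which the fluctuations and their limit annihilate.

**Proposition 3.2.** *Let $h:[0,T]\to V^*$ be deterministic, bounded and Borel. As $\lambda\downarrow0$, the quotient*

$$\Delta_k^\lambda(h)=\lambda^{-1}(\mu_k^{\lambda h}-\mu_k^0)$$

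*converges in $L^2(\Omega;\mathbb B)$, and at each fixed time in $L^2(\Omega;V^*)$. The response $\mathcal Rh=\lim_{\lambda\downarrow0}\mathbb E\Delta_1^\lambda(h)$ satisfies $\mathcal R0=0$ and*

$$\|(\mathcal Rh-\mathcal Rh')_t\|^2\le C\int_0^t\|h_r-h'_r\|^2dr,\tag{3.1}$$

$$\langle(\mathcal Rh)_t,\psi\rangle^2\le C\|h\|_\infty^2\langle f_t,|\nabla\psi|^2\rangle\qquad(\psi\in V),\tag{3.2}$$

$$\langle(\mathcal Rh)_t,\psi\rangle=\int_0^t\big(\langle(\mathcal Rh)_r,L_r\psi\rangle+\langle h_r,\mathcal K_r\psi\rangle\big)dr\qquad(\psi\in\mathcal D).\tag{3.3}$$

The map $\mathcal R$ need not be linear. Still, by (3.1) and Picard iteration, each $\zeta\in\mathcal C$ determines a unique bounded Borel path $S\zeta$ with

$$S\zeta=\zeta+\mathcal R(S\zeta).\tag{3.4}$$

This path lies in $\mathbb B$. By Grönwall's lemma, $\|(S\zeta-S\zeta')_t\|\le C\sup_{s\le t}\|\zeta_s-\zeta'_s\|$. Thus $S:\mathcal C\to\mathbb B$ is Lipschitz and nonanticipating, and $S0=0$.

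The data of the Langevin equation are those of [5]. They are independent centred Gaussian variables $\eta_0\in V_0^*$ and $G\in C([0,T];\mathcal D^*)$, with

$$\mathbb E\langle\eta_0,\psi\rangle^2=\operatorname{Var}\int_Q\psi(x,u_1(x,0))\,dx,\tag{3.5}$$

$$\mathbb E\langle G_t,\varphi\rangle\langle G_s,\psi\rangle=\int_0^{t\wedge s}\!\!\iint_{Q^2}R^\epsilon(x-y)\,\mathbb E\big[\Sigma^\varphi_r(x)\cdot\Sigma^\psi_r(y)\big]\,dx\,dy\,dr.\tag{3.6}$$

Here $\Sigma^\psi_r(x)$ is the vector $(\bar\sigma^\beta\partial_\beta\psi)_\beta$ evaluated at $(x,r,\bar u_1(x,r))$.

**Definition 3.3.** A *weak solution* of (1.3) is a $\mathbb B$-valued random variable $\eta$, defined together with such data, for which almost surely

$$\langle\eta_t,\psi\rangle=\langle\eta_0,\psi\rangle+\int_0^t\langle\eta_r,\mathscr L_r\psi\rangle\,dr+\langle G_t,\psi\rangle\qquad(\psi\in\mathcal D,\ t\le T).$$

It has *finite energy* if, for some $C$ and almost every $t$,

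$$\mathbb E\langle\eta_t,\psi\rangle^2\le C\langle f_t,\psi^2+|\nabla\psi|^2\rangle\qquad(\psi\in V).\tag{3.7}$$

The next lemma is needed only for the last part of the theorem. It uses the condition

$$\inf_{\beta,x,t,u}|\bar\sigma^\beta(x,t,u)|>0.\tag{3.8}$$

This holds for nonzero constant noise. Uniqueness for the Fokker–Planck equation is proved in [3, Theorem 2.5] under a condition of the same kind.

**Lemma 3.4.** *Assume (3.8). Let $w\in L^2(0,T;V^*)$ be deterministic and satisfy (3.7). Suppose that $\langle w_t,\psi\rangle=\int_0^t\langle w_r,L_r\psi\rangle dr$ for all $\psi\in\mathcal D$ and almost every $t$. Then $w=0$.*

**Theorem 3.5.** *Assume the hypotheses of Section 2, and let $M,N\to\infty$ with $\sqrt MN^{-\alpha/d}\to0$. Put $\eta=S\xi$.*

1. *We have $\mathbb E\|\eta^{MN}-S\xi^M\|_{\mathbb B}\to0$. Consequently $\eta^{MN}\to\eta$ in law in $\mathbb B$, and in particular in $C([0,T];V_0^*)$.*
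2. *The process $\eta$ is a weak solution of (1.3) of finite energy.*
3. *Under (3.8), weak solutions of finite energy are pathwise unique and unique in law, and $\eta$ is centred Gaussian.*

The construction of $\eta$ and parts 2 and 3 do not involve $N$, and Setting 2.1 remains true when $\alpha$ is decreased. They therefore hold for every $e>d/2$. This includes the exponent $e_\alpha=\alpha+d/2$ used for the limit equation in [5].

**Proposition 3.6.** *The hypotheses of [5] allow each of the following.*

*(a) A model with $\sigma=0$ in which $\eta$ is neither centred nor Gaussian, and solutions of finite energy are not unique in law.*

*(b) A model with $\sigma=1$ in which weak solutions, without the requirement (3.7), are not unique in law in $C([0,T];V_0^*)$.*

## 4. Proof of the results

**Proof of Lemma 2.2.** Let $Y$ be an Itô process whose drift is bounded by a process $a_t$, and whose quadratic variation grows at rate at most $a_t^2$. The Burkholder–Davis–Gundy inequality gives

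$$\mathbb E|Y|_t^q\le C\,\mathbb E|Y_0|^q+C\int_0^t\mathbb Ea_r^q\,dr\qquad(2\le q\le p).\tag{4.1}$$

We combine this with Grönwall's lemma, after the usual localisation, for the following choices.

- For $Y^h$, take $a_r=C(1+|Y^h|_r)$.
- For the unreflected part of $u_{ik}$, take $a_r=C(1+|u_{ik}|_r+\frac1{MN}\sum_{j,l}|u_{jl}|_r)$, and maximise the resulting moments over $i,k$.
- For $Y^h(x)-Y^h(y)$, take $a_r=C|Y^h(x)-Y^h(y)|_r+C|x-y|(1+|X^h(y)|_r)$. This is valid because $W_k(x)-W_k(y)$ has quadratic variation at rate at most $C|x-y|^2$.
- For $Y'-Y^h$, take $a_r=C|Y'-Y^h|_r+C|h'_r-h_r|_K$. This uses (2.3) and the Lipschitz constant of $c^h$ only.

These choices give the moment bounds, the Hölder bound in $x$, and (2.6). The time increments follow from (4.1) on $[s,t]$, where its last term carries the factor $|t-s|^{q/2-1}$, and from $|(\Gamma y)_t-(\Gamma y)_s|\le C\sup_{s\le r\le t}|y_r-y_s|$.

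For the last claim, repeat the proof of (2.6) up to the stopping time $\inf\{t:\int_0^t\|h'_r-h_r\|dr>0\}\wedge T$. ∎

**Proof of Proposition 3.1.** By (2.1), (2.5) and Hölder's inequality,

$$\mathbb E\|\mu_1^0(0)\|^4\le C,\qquad\mathbb E\|\mu_1^0(t)-\mu_1^0(s)\|^4\le C|t-s|^2.$$

For centred i.i.d. variables $A_k$ in a Hilbert space, expanding the fourth power gives $\mathbb E\|M^{-1/2}\sum_kA_k\|^4\le3\mathbb E\|A_1\|^4$. Hence $\xi^M$ obeys the same two bounds. Kolmogorov's criterion then bounds its $\frac18$-Hölder norm in $L^4(\Omega)$, uniformly in $M$.

The i.i.d. central limit theorem in Hilbert space gives convergence of $(\xi^M_{t_1},\dots,\xi^M_{t_l})$ for any finite set of times. Together with the Hölder bound, this gives convergence in $\mathcal C$. ∎

**Proof of Proposition 3.2.** Fix $x$ and $k$, drop them from the notation, and write $X=X^0$ and $Y=Y^0$. Take $\lambda$ so small that $\lambda\|h\|_\infty\le1$.

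*Step 1: the derivative of a path.* For a continuous path $z$, put

$$\Gamma^\lambda z=\lambda^{-1}\big(\Gamma(Y+\lambda z)-\Gamma Y\big).$$

Then $\Gamma^\lambda0=0$ and $|\Gamma^\lambda z-\Gamma^\lambda z'|_t\le C|z-z'|_t$. By convexity, each $(\Gamma^\lambda z)^\beta_t$ decreases as $\lambda\downarrow0$. Its limit $(\Gamma'z)_t^\beta$ obeys the same Lipschitz bound. If $z$ is adapted, then $\Gamma'z$ is progressive, being a pointwise limit of continuous adapted processes.

Picard iteration therefore gives a continuous adapted process $U$, with $\mathbb E|U|_T^4<\infty$, that solves

$$dU=\big(Z\cdot\nabla\bar b+\langle h_t,J^b\rangle\big)dt+\big(Z\cdot\nabla\bar\sigma+\langle h_t,J^\sigma\rangle\big)dW,\qquad Z=\Gamma'U,\qquad U_0=0.$$

The coefficients are evaluated at $(x,t,X_t)$.

Let $U^\lambda=(Y^{\lambda h}-Y)/\lambda$ and $Z^\lambda=(X^{\lambda h}-X)/\lambda=\Gamma^\lambda U^\lambda$. Since $c^{\lambda h}$ is Lipschitz, the coefficients of $U^\lambda-U$ are bounded by $C(|U^\lambda-U|_t+\gamma_t^\lambda)$, where

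$$\gamma^\lambda_t=|(\Gamma^\lambda U)_t-Z_t|+\Big|\frac{c^{\lambda h}(X_t+\lambda Z_t)-\bar c(X_t)}\lambda-Z_t\cdot\nabla\bar c(X_t)-\langle h_t,J_{x,t,X_t}\rangle\Big| .$$

By (2.3), $\gamma^\lambda_t\to0$ pointwise, and $\gamma_t^\lambda\le C(\|h\|_\infty+|U|_T)$. Thus (4.1), Grönwall's lemma and dominated convergence give $\mathbb E|U^\lambda-U|_T^4\to0$. It follows that $\mathbb E|Z^\lambda-\Gamma^\lambda U|_T^4\to0$.

*Step 2: the derivative of the Dirac mass.* We have

$$\lambda^{-1}\big(\delta_{x,X_t^{\lambda h}}-\delta_{x,X_t}\big)=\int_0^1Z^\lambda_t\cdot\nabla\delta_{x,X_t+s\lambda Z_t^\lambda}\,ds .\tag{4.2}$$

The map $u\mapsto\nabla\delta_{x,u}$ is uniformly continuous on bounded sets. By Step 1, the difference between (4.2) and $(\Gamma^\lambda U)_t\cdot\nabla\delta_{x,X_t}$ therefore tends to zero in $\mathcal C$, in probability. The latter expression converges boundedly to $Z_t\cdot\nabla\delta_{x,X_t}$ in $V^*$ for each $t$, hence also in $L^2(0,T;V^*)$.

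To obtain uniform convergence in $V_0^*$, consider the functions

$$t\mapsto(\Gamma^\lambda U-Z)^\beta_t\;\|\partial_\beta\delta_{x,X_t}\|_{V_0^*}.$$

They decrease to zero as $\lambda\downarrow0$. We check that they are continuous.

- If $X_t^\beta=0$, the second factor is continuous and vanishes at $t$ by the no-flux condition. The first factor is bounded.
- If $X_t^\beta>0$, then $\Gamma(Y+\lambda'U)^\beta$ is positive on a fixed neighbourhood of $t$ for all small $\lambda'\ge0$. Its reflection term is constant there. So $Z^\beta-U^\beta$ is constant there, and $Z^\beta$ is continuous at $t$.

By Dini's theorem the convergence is uniform. Hence (4.2) converges to $Z\cdot\nabla\delta_{x,X}$ in probability, both in $\mathbb B$ and in $V^*$ at each fixed time.

By (2.1), (2.5), (2.6) with $q=p$, and Hölder's inequality, (4.2) is bounded in $L^4(\Omega;\mathcal C)$, uniformly in $x$ and $\lambda$. Both convergences therefore hold in $L^2(\Omega)$, and we may integrate them over $x\in Q$. This proves the convergence of $\Delta_k^\lambda(h)$, together with the formula

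$$\langle(\mathcal Rh)_t,\psi\rangle=\int_Q\mathbb E[Z_t\cdot\nabla\psi(x,X_t)]\,dx .\tag{4.3}$$

*Step 3: the properties of $\mathcal R$.* By (2.1), the Cauchy–Schwarz inequality and (2.6) with $q=2$,

$$\|\mathbb E(\mu_t^{\lambda h}-\mu_t^{\lambda h'})\|^2\le C\lambda^2\int_0^t\|h_r-h'_r\|^2dr .$$

This gives (3.1). Estimate (2.6) also gives $\mathbb E|Z_t|^2\le C\|h\|_\infty^2$, so (3.2) follows from (4.3).

Define a bounded linear map $\mathcal A:\mathbb B\to C([0,T];\mathcal D^*)$ by

$$\langle(\mathcal A\zeta)_t,\psi\rangle=\langle\zeta_t-\zeta_0,\psi\rangle-\int_0^t\langle\zeta_r,L_r\psi\rangle\,dr .$$

Let $L^{h}$ denote $L$ with $c^h$ in place of $\bar c$. For $\psi\in\mathcal D$, the reflection term in Itô's formula for $\psi(x,X^{\lambda h})$ vanishes. Hence $\mathcal Af=0$ and

$$\big\langle(\mathcal A\,\mathbb E\Delta^\lambda(h))_t,\psi\big\rangle=\int_0^t\!\!\int_Q\mathbb E\Big[\frac{L_r^{\lambda h}\psi-L_r\psi}\lambda\,(x,X_r^{\lambda h})\Big]dx\,dr .$$

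The first two derivatives of $\psi$ are continuous and bounded by $C(1+|u|)^{\theta-2}$. By (2.3), (2.5) and (2.6), the right side therefore tends to $\int_0^t\langle h_r,\mathcal K_r\psi\rangle dr$. Since $(\mathcal Rh)_0=0$, this is (3.3). ∎

**Proof of Theorem 3.5, part 1.**

*Step 1: a guess with finitely many values.* Let $z_1=0,z_2,\dots$ be dense in $V^*$. Let $q_m(z)$ be the point nearest to $z$ among $z_1,\dots,z_m$, with ties resolved by the smallest index. For $\zeta\in\mathcal C$, let $\pi_m\zeta$ be the piecewise linear path with

$$(\pi_m\zeta)_{jT/m}=q_m\big(\zeta_{(j-1)^+T/m}\big),\qquad j=0,\dots,m .$$

The map $\pi_m$ is Borel and has finite range. It is nonanticipating because of the delay by one step. Moreover $\|\pi_m\zeta\|_\infty\le2\|\zeta\|_\infty$, and $\pi_m\zeta\to\zeta$ uniformly on compact subsets of $\mathcal C$. Proposition 3.1 therefore gives

$$\varepsilon_m:=\sup_M\|\xi^M-\pi_m\xi^M\|_{L^2(\Omega;\mathcal C)}\longrightarrow0 .$$

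Fix $m$ and set $h=S\pi_m\xi^M$ and $\lambda=M^{-1/2}$. The process $h$ is progressive. Its path is one of finitely many bounded paths $h^1,\dots,h^l$, which do not depend on $M$. For large $M$ we thus have $\lambda\|h\|_\infty\le1$, and we may define

$$v_{ik}=X_k^{\lambda h}(x_i),\qquad g^{MN}=\frac1{MN}\sum_{i,k}\delta_{x_i,v_{ik}},\qquad\rho=\sqrt M(g^{MN}-f)-h .$$

*Step 2: the residual $\rho$ is small.* Since $h=\pi_m\xi^M+\mathcal Rh$,

$$\rho=\sqrt M\Big(g^{MN}-\frac1M\sum_k\mu_k^{\lambda h}\Big)+\Big(\frac1M\sum_k\frac{\mu_k^{\lambda h}-\mu_k^0}{\lambda}-\mathcal Rh\Big)+\big(\xi^M-\pi_m\xi^M\big).$$

We estimate the three terms in $L^2(\Omega;\mathbb B)$. The first is at most $C\sqrt MN^{-\alpha/d}$, by (2.7). The third is at most $C\varepsilon_m$.

On the event $\{h=h^j\}$, the last claim of Lemma 2.2 shows that the second term equals $\frac1M\sum_k\Delta_k^\lambda(h^j)-\mathcal Rh^j$. By Proposition 3.2, we may replace each $\Delta_k^\lambda(h^j)$ by its limit, with an error that tends to zero uniformly in $k$. These limits are i.i.d. and square integrable, with mean $\mathcal Rh^j$. The law of large numbers holds in $L^2(\Omega;\mathbb B)$, as one sees by approximating with finitely valued variables. Summing over the finitely many $j$, we find that the second term tends to zero. Hence

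$$\limsup\|\rho\|_{L^2(\Omega;\mathbb B)}\le C\varepsilon_m .\tag{4.4}$$

*Step 3: comparison with the true particles.* We have

$$\eta^{MN}-h=\sqrt M(f^{MN}-g^{MN})+\rho .\tag{4.5}$$

Put

$$A(t)=\frac1{MN}\sum_{i,k}M\,\mathbb E|u_{ik}-v_{ik}|_t^2 .$$

The particle $u_{ik}$ solves (2.4) at $x_i$ with the perturbation $\lambda\eta^{MN}$. By (2.6), and then (4.5) and (2.2),

$$A(t)\le C\int_0^t\mathbb E|\eta_r^{MN}-h_r|_K^2\,dr\le C\int_0^tA(r)\,dr+C\,\mathbb E\|\rho\|_{\mathbb B}^2 .$$

Thus $A(T)\le C\,\mathbb E\|\rho\|^2_{\mathbb B}$. By (2.1), the moment bounds and the Cauchy–Schwarz inequality,

$$\mathbb E\|\sqrt M(f^{MN}-g^{MN})\|_\infty\le CA(T)^{1/2}.$$

Now (4.4) and (4.5) give $\limsup\mathbb E\|\eta^{MN}-h\|_{\mathbb B}\le C\varepsilon_m$. Since $S$ is Lipschitz, we also have $\mathbb E\|h-S\xi^M\|_{\mathbb B}\le C\varepsilon_m$. The constants do not depend on $m$, so letting $m\to\infty$ proves the first claim. Convergence in law follows from Proposition 3.1 and the continuity of $S$. ∎

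**Proof of Theorem 3.5, part 2.** Put $G=\mathcal A\xi$, and note that $\eta_0=\xi_0$. Applying $\mathcal A$ to $\eta=\xi+\mathcal R\eta$ and using (3.3) gives the equation of Definition 3.3.

The pair $(\xi_0,G)$ is a continuous linear image of $\xi$. It is therefore centred Gaussian, with the covariance of $(\mu_1^0(0),\mathcal A\mu_1^0)$. By Itô's formula,

$$\langle(\mathcal A\mu_1^0)_t,\psi\rangle=\int_Q\int_0^t\Sigma_r^\psi(x)\cdot dW_1(x,r)\,dx .$$

This martingale has covariance (3.6), by Itô's isometry. It is uncorrelated with $\mu_1^0(0)$, whose covariance is (3.5). So $(\eta_0,G)$ has the required law. In the same way, the increments of $G$ after time $s$ are independent of $\xi|_{[0,s]}$, and hence of $\eta|_{[0,s]}$.

Finally, Jensen's inequality gives $\mathbb E\langle\xi_t,\psi\rangle^2\le\langle f_t,\psi^2\rangle$, and $\mathbb E\|\eta\|_\infty^2\le C\,\mathbb E\|\xi\|_\infty^2<\infty$. Together with (3.2), these bounds give (3.7). ∎

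This completes the proof of the convergence and of the limit equation. The remaining proofs concern uniqueness.

**Proof of Lemma 3.4.** Write $P=\partial_t+L_t$ and $\nu_x=f_t(x,du)\,dt$.

*Step 1: fixing $x$.* By (3.7) and the Riesz theorem, there is $g=(g_0,g_1)\in L^2(d\nu_x\,dx;\mathbb R^{1+n})$ such that, for $\varphi\in L^2(0,T;V)$,

$$\int_0^T\langle w_t,\varphi_t\rangle dt=\int_Q\Lambda_x(\varphi)\,dx,\qquad\Lambda_x(\varphi)=\int(g_0\varphi+g_1\cdot\nabla\varphi)\,d\nu_x .$$

Integration by parts in time gives $\int_Q\Lambda_x(P\psi)dx=0$ for all $\psi\in H^1(0,T;\mathcal D)$ with $\psi_T=0$. Let $\mathcal T$ be the separable space of such $\psi$ that do not depend on $x$. Multiplying them by smooth functions of $x$, we see that for almost every $x$,

$$\Lambda_x(P\psi)=0\qquad\text{for all }\psi\in\mathcal T.\tag{4.6}$$

Fix such an $x$, with $g\in L^2(\nu_x)$, and drop it from the notation. By density, it suffices to prove $\Lambda(\varphi)=0$ for every smooth $\varphi$ on $[0,T]\times D$ with bounded support. By (3.8) and the occupation time formula, $\nu$ does not charge $[0,T]\times\partial D$.

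*Step 2: approximate solutions of $P\psi=\varphi$.* Take $R\ge1$ such that $\varphi$ vanishes for $|u|\ge R$. Modify $\bar b$ and $a^\beta=\frac12(\bar\sigma^\beta)^2$ outside $\{|u|\le5R\}$ so that they are bounded and Lipschitz in $u$, keeping $a^\beta$ bounded below. Extend functions on $D$ to $\mathbb R^n$ evenly in each coordinate.

We use the following Schauder theorem [10, Theorem 2.8 and Remark 2.9]. Let the $a^\beta$ be measurable, uniformly Lipschitz in $u$, and between two positive constants. Let $F$ be measurable, with $F_t$ bounded in $C^{1/2}(\mathbb R^n)$. Then the problem

$$\partial_t\psi+\sum_\beta a^\beta\partial_\beta^2\psi=F,\qquad\psi_T=0$$

has a unique solution bounded in $C^{5/2}(\mathbb R^n)$, and $\|\psi_t\|_{C^{5/2}}\le C\sup_{s\ge t}\|F_s\|_{C^{1/2}}$.

Consider the map that sends $\psi$ to the solution for which $F$ is the even extension of $\varphi-\bar b\cdot\nabla\psi$. Its linear part $\psi\mapsto\tilde\psi$ satisfies, with $m(t)=\sup_{s\ge t}\|\psi_s\|_{C^{3/2}}$,

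$$\|\tilde\psi_t\|_{C^{5/2}}\le C_Rm(t),\qquad\|\tilde\psi_t\|_{C^0}\le C_R\int_t^Tm(s)\,ds .$$

The second bound comes from integrating the equation in time. By interpolation, $\|\tilde\psi_t\|_{C^{3/2}}\le\frac12m(t)+C_R\int_t^Tm$. The map is therefore a contraction for an exponentially weighted supremum norm.

Its fixed point $\psi$ is even, is bounded in $C^{5/2}$, and solves $P\psi=\varphi$ on $D\cap\{|u|\le5R\}$. The maximum principle, which allows a measurable drift [10, Theorem 4.1], bounds $\sup|\psi|$ independently of $R$.

Let $\psi^j=\psi*\omega_j$, where $\omega_j$ is a radial mollifier in $u$ at scale $1/j$. On $D\cap\{|u|\le4R\}$,

$$P\psi^j=\varphi*\omega_j+\big[\bar b\cdot\nabla\psi^j-(\bar b\cdot\nabla\psi)*\omega_j\big]+\sum_\beta\big[a^\beta\partial_\beta^2\psi^j-(a^\beta\partial_\beta^2\psi)*\omega_j\big].$$

The brackets and their gradients are bounded uniformly in $j$ and tend to zero in the interior of $D$. For the first bracket this holds because $\bar b\cdot\nabla\psi$ is Lipschitz, and is $C^1$ in the interior. For the others, put $a=a^\beta$ and $q=\partial_\beta^2\psi$. The gradient is

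$$(q*\omega_j)\nabla a+\int\big(a(u)-a(v)\big)q(v)\nabla\omega_j(u-v)\,dv ,$$

and the integral is bounded and tends to $-q\nabla a$. Thus $P\psi^j\to\varphi$ and $\nabla P\psi^j\to\nabla\varphi$ in $L^2(\nu)$ on $\{|u|\le4R\}$.

*Step 3: the cutoff.* From now on, constants do not depend on $R$. Let $\chi$ be a smooth radial cutoff, equal to $1$ on the unit ball and supported in $\{|u|\le2\}$. Put

$$\chi_r=\chi(\cdot/r),\qquad\Theta(q)=\Big(\sum_\beta(\bar\sigma^\beta\partial_\beta q)^2\Big)^{1/2}.$$

By linear growth, $\Theta(\chi_r)$, $L\chi_r^2$ and $\nabla L\chi_r^2$ are bounded uniformly in $r\ge1$.

Let $q$ be $\psi^j$ or one of the $\partial_\gamma\psi^j$. The function $\chi_r^2q^2$ is even, hence no-flux, and vanishes at time $T$. Itô's formula gives $\int P(\chi_r^2q^2)d\nu\le0$. Expanding with $P(q^2)=2qPq+\Theta(q)^2$ and using Young's inequality, we get

$$\int\chi_r^2\Theta(q)^2d\nu\le C\int_{|u|\le2r}\big(q^2+\chi_r^2|qPq|\big)d\nu .\tag{4.7}$$

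First take $q=\psi^j$ and $r=2R$. For large $j$ this gives $\int_{|u|\le2R}\Theta(\psi^j)^2d\nu\le C$. By (3.8), the same bound holds for $|\nabla\psi^j|^2$.

Next take $q=\partial_\gamma\psi^j$ and $r=R$. Differentiating the coefficients gives

$$|P\partial_\gamma\psi^j|\le|\nabla P\psi^j|+C|\nabla\psi^j|+C\sum_\beta\Theta(\partial_\beta\psi^j).$$

Summing (4.7) over $\gamma$ and absorbing the last term yields $\sum_\gamma\int\chi_R^2\Theta(\partial_\gamma\psi^j)^2d\nu\le C$ for large $j$.

Finally, $\chi_R^2\psi^j\in\mathcal T$, and $P(\chi_R^2\psi^j)=\chi_R^2P\psi^j+E^j$ with

$$E^j=\psi^jL\chi_R^2+\sum_\beta(\bar\sigma^\beta)^2\partial_\beta(\chi_R^2)\,\partial_\beta\psi^j .$$

The function $E^j$ is supported in $\{R\le|u|\le2R\}$, and

$$|E^j|+|\nabla E^j|\le C\Big(1+\Theta(\psi^j)+\chi_R\sum_\gamma\Theta(\partial_\gamma\psi^j)\Big).$$

So $E^j$ and $\nabla E^j$ have norm at most $C$ in $L^2(\nu)$ for large $j$. Using (4.6) and letting $j\to\infty$, we obtain $|\Lambda(\varphi)|\le C\|g1_{\{|u|\ge R\}}\|_{L^2(\nu)}$. The right side tends to zero as $R\to\infty$. ∎

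**Proof of Theorem 3.5, part 3.** Let $\eta',\eta''$ be solutions of finite energy with the same data, and let $B$ be any event. By (3.7), the formula

$$\langle z_t,\psi\rangle=\mathbb E[1_B\langle\eta'_t-\eta''_t,\psi\rangle]$$

defines a bounded Borel path $z$, after a change on a null set of times. This path satisfies (3.7) and solves (1.3) with zero data.

By (3.2) and (3.3), Lemma 3.4 applies to $z-\mathcal Rz$. Hence $z=\mathcal Rz$ almost everywhere, and (3.1) forces $z=0$. Since $B$ was arbitrary, $\eta'=\eta''$ almost surely.

Any two solutions can be realised on one probability space, conditionally independent given common data. So uniqueness in law follows.

Lemma 3.4 also applies to $\mathcal R(h+h')-\mathcal Rh-\mathcal Rh'$. Thus $\mathcal R$ is additive as a map into $\mathbb B$, and by (3.1) and (3.4) so is $S$. Being continuous, $S$ is linear. Therefore $S\xi$ is centred Gaussian. ∎

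**Proof of Proposition 3.6.** (a) Take $n=1$, $\sigma=0$ and $b(\mu)=\int v\,\mu(dy,dv)-1$. Let $u_k(x,0)$ not depend on $x$, and let it equal $0$ or $2$ with probability $\frac12$ each. The solution of (1.2) is constant in time.

Let $a_M$ be the fraction of particles that start at $2$, and put $s=2a_M-1$. Then $\sqrt Ms$ converges in law to a standard normal variable $\gamma$. Let $y(t)$ be the displacement of the particles that start at $2$.

- If $s\ge0$, all particles move together, so $y'=s+y$ and $y=s(e^t-1)$.
- If $s<0$, the particles at $0$ stay there, so $y'=s+a_My$ and $y=s(e^{a_Mt}-1)/a_M$ as long as $y>-2$.

Choose $\psi\in C_c^\infty((1,3))$ with $\psi(u)=u-2$ near $2$. With probability tending to one, $\langle\eta_t^{MN},\psi\rangle=\sqrt Ma_My(t)$. Hence $\langle\eta_t,\psi\rangle$ has the law of

$$\tfrac12(e^t-1)\gamma^+-(e^{t/2}-1)\gamma^- .$$

For $t>0$ this law is not Gaussian, and its mean is $(e^{t/2}-1)^2/(2\sqrt{2\pi})>0$. The process $-\eta$, with data $(-\eta_0,-G)$, is a second solution of finite energy, and its law is different.

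(b) Take $n=2$, $\sigma=1$, zero initial data, and $\kappa>4$ as in [5]. Let $F(v)=\sin v^1\sin v^2$, and let $\bar F(t)$ be the mean of $F$ at time $t$ under reflected Brownian motion started at $0$. Set $b^1=b^2=\langle\mu,F\rangle-\bar F(t)$. Then $\bar u_k$ is reflected Brownian motion, and

$$L=\tfrac12\Delta,\qquad\mathcal K_t\psi=\langle f_t,\partial_1\psi+\partial_2\psi\rangle F .$$

Define $z\in\mathcal C$ by $\langle z_t,\psi\rangle=t\,\partial_1\partial_2\psi(0,0)$. Differentiating the no-flux conditions along the two edges shows that $z_t$ vanishes on $V_0$ and on $L\mathcal D$. So $\mathcal Az=0$. By (3.3), the deterministic path $\zeta=Sz$ solves (1.3) with zero data. Hence $\eta+\zeta$ is a weak solution, and it remains to show that $\zeta$ does not vanish on $V_0$.

Suppose that it does. Test its equation with a nonzero, smooth, compactly supported, radially nonincreasing function $\psi(u)$. Then $L\psi\in V_0$, and $\langle f_t,\partial_1\psi+\partial_2\psi\rangle<0$ for $t>0$. It follows that $\langle\zeta_t,F\rangle=0$ for almost every $t$. The perturbation $\zeta$ then leaves the coefficients unchanged, so $\mathcal R\zeta=0$ and $\zeta=z$. This contradicts $\langle z_t,F\rangle=t$. ∎
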